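## A SHARP THRESHOLD FOR FULL CONVERGENCE IN THE THREE-PARAMETER FAMILY OF CONJUGATE GRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The convergence theorems of Dai and Yuan for their three-parameter family of conjugate gradient methods conclude that $\liminf\|g_k\|=0$. We ask when this can be strengthened to $\lim\|g_k\|=0$, for functions that have a bounded level set and a Lipschitz gradient and satisfy the Łojasiewicz inequality with exponent $\theta\in[1/2,1)$. If $\theta<2/3$, the member of the family with the smallest $|\beta_k|$ converges to a stationary point under the Wolfe line search. No choice of the parameters does better. For $\theta=2/3$ we construct a function of six variables, and strong Wolfe steps, for which all members generate the same iterates, with or without Powell's restart criterion, and $\limsup\|g_k\|>0$. For $1/2<\theta<2/3$ we obtain convergence rates that no member can improve. With constant parameters the stronger conclusion fails already at $\theta=1/2$, apart from the restarted methods between Fletcher–Reeves and Dai–Yuan. These have the threshold $2/3$ when the restart constant is below $1$ and the strong Wolfe constant is below $1/2$.

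### 1. INTRODUCTION

We are concerned with the problem

$$(1.1)\quad \min_{x\in R^n} f(x),$$

where $f$ is continuously differentiable with gradient $g$, and with the conjugate gradient iteration

$$(1.2)\quad x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}.$$

Write $f_k=f(x_k)$, $g_k=g(x_k)$ and $y_{k-1}=g_k-g_{k-1}$. Given $0<\delta<\sigma<1$, the Wolfe conditions on the stepsize are

$$(1.3)\quad f_{k+1}-f_k\le\delta\alpha_kg_k^Td_k,$$

$$(1.4)\quad g_{k+1}^Td_k\ge\sigma g_k^Td_k.$$

The strong Wolfe conditions are (1.3) and

$$(1.5)\quad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k.$$

Dai and Yuan [5] introduced the family

$$(1.6)\quad \beta_k=\frac{(1-\lambda_k)\|g_k\|^2+\lambda_kg_k^Ty_{k-1}}{(1-\mu_k-\omega_k)\|g_{k-1}\|^2+\mu_kd_{k-1}^Ty_{k-1}-\omega_kd_{k-1}^Tg_{k-1}},$$

with $\lambda_k,\mu_k\in[0,1]$ and $\omega_k\in[0,1-\mu_k]$. The parameter set is a prism. Its vertices with $\lambda_k=0$ give the Fletcher–Reeves (FR), Dai–Yuan (DY) and conjugate descent methods. Those with $\lambda_k=1$ give the Polak–Ribière–Polyak (PRP), Hestenes–Stiefel (HS) and Liu–Storey methods. In [5] the family is combined with the criterion of Powell [14], which resets $d_k=-g_k$ whenever

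$$(1.7)\quad |g_k^Tg_{k-1}|>\xi\|g_k\|^2$$

for a given $\xi>0$. That paper also singles out the member that minimizes $|\beta_k|$ over the prism at every iteration, and closes by asking how it performs. We call it the *smallest parameter method*.

All four convergence theorems of [5] have the conclusion

$$(1.8)\quad \liminf_{k\to\infty}\|g_k\|=0,$$

as do the classical results in [2, 4, 10]. This leaves room for accumulation points that are not stationary, so one would like to have

$$(1.9)\quad \lim_{k\to\infty}\|g_k\|=0.$$

Grippo and Lucidi [11] obtained (1.9) for the PRP method by designing a different line search. Das Gupta, Freund, Sun and Taylor [8] gave worst-case bounds for FR and PRP on strongly convex functions, where (1.8) and (1.9) are equivalent. On the negative side, Powell [15] showed that the PRP gradients can stay away from zero; see [17] and [9] for other examples of nonconvergence. A failure like Powell's cannot occur for a method that satisfies (1.8).

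For nonconvex functions, the usual route to convergence of the whole sequence is the inequality of Łojasiewicz [13],

$$(1.10)\quad \|g(x)\|\ge c\,|f(x)-f(\bar x)|^\theta\quad\text{for all }x\text{ near }\bar x.$$

It becomes weaker as $\theta$ increases, and it holds with $\theta=1/2$ at a nondegenerate stationary point. By the argument of Absil, Mahony and Andrews [1], any $\theta<1$ suffices if the angle between $d_k$ and $-g_k$ stays away from $\pi/2$. Conjugate gradient directions need not satisfy such an angle condition.

In this paper, we show that the critical exponent for the family is $2/3$. For functions with a bounded level set and a Lipschitz gradient, the exponents $\theta\in[1/2,1)$ that guarantee (1.9) in every dimension are as follows.

| Method, with the strong Wolfe line search | Exponents that guarantee (1.9) |
|---|---|
| Smallest parameter method (the Wolfe conditions suffice) | exactly $\theta<2/3$ |
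| Constant $\mu$, $\lambda=\omega=0$, restart (1.7), $\xi<1$, $\sigma<1/2$ | exactly $\theta<2/3$ |
| Constant parameters with $\lambda+\omega>0$, restart (1.7) | none |
| Constant parameters, no restart | none |
| Any rule for the parameters, with or without (1.7) | no $\theta\ge2/3$ |

To our knowledge, neither the positive nor the negative entries were known. Section 2 isolates a property shared by the first two rows, and Section 3 derives convergence and rates from it. Section 4 shows how to build an objective function around prescribed iterates. The examples are in Section 5, and some remarks end the paper.

### 2. THE SMALLEST PARAMETER AND A GROWTH PROPERTY

We suppose throughout that no $g_k$ vanishes, and put

$$D_k=-g_k^Td_k,\qquad r_k=D_k/\|g_k\|^2 .$$

If $D_{k-1}>0$ and (1.4) holds, the denominator of (1.6) is a convex combination of three positive numbers. Hence the smallest parameter method is given by

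$$(2.1)\quad \beta_k=\frac{\max\{0,\min\{\|g_k\|^2,\ g_k^Ty_{k-1}\}\}}{\max\{\|g_{k-1}\|^2,\ d_{k-1}^Ty_{k-1},\ D_{k-1}\}}.$$

We say that a method has *Property (G)* if $D_k>0$ for all $k$ and there are a constant $M$ and numbers $T_k\ge\|d_k\|^2/D_k^2$ such that

$$(2.2)\quad T_k\le\min\Big\{1,\ \frac{M\|y_{k-1}\|^2}{\|g_k\|^2}\Big\}\,T_{k-1}+\frac{M}{\|g_k\|^2},\qquad k\ge2.$$

The first term of the minimum gives the recurrence behind the convergence proofs for FR and DY [2, 4]. The second is a quantitative form of Property (\*) of Gilbert and Nocedal [10]. We shall need both. The computations in the next proof follow [2, 6, 7].

**Lemma 2.1.** *Property (G) holds in each of the following cases.*

(a) *The Wolfe conditions hold and*
$$0\le\beta_k\le\max\{0,\min\{\|g_k\|^2,\ g_k^Ty_{k-1}\}\}/d_{k-1}^Ty_{k-1}.$$
*This covers (2.1) and the nonnegative HS–DY hybrid of [6].*

(b) *The strong Wolfe conditions hold with $\sigma<1/2$, the parameters in (1.6) are $\lambda_k\equiv\omega_k\equiv0$ and $\mu_k\equiv\mu$, and (1.7) is used with $\xi<1$.*

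*Proof.* Squaring $d_k+g_k=\beta_kd_{k-1}$ gives

$$(2.3)\quad \|d_k\|^2=\beta_k^2\|d_{k-1}\|^2+2D_k-\|g_k\|^2.$$

Assume inductively that $D_{k-1}>0$, and let $s=g_k^Td_{k-1}/D_{k-1}\ge-\sigma$.

(a) Write $\beta_k=l\|g_k\|^2/((1+s)D_{k-1})$, so that $0\le l\le\min\{1,\|y_{k-1}\|/\|g_k\|\}$. Then

$$D_k=\frac{1+(1-l)s}{1+s}\,\|g_k\|^2,\qquad \frac{\beta_kD_{k-1}}{D_k}=\frac{l}{1+(1-l)s}.$$

We have $1+(1-l)s\ge\max\{l,1-\sigma\}$. Hence $D_k>0$, and the last quotient is at most $\min\{1,l/(1-\sigma)\}$. Divide (2.3) by $D_k^2$ and use $2D_k-\|g_k\|^2\le D_k^2/\|g_k\|^2$. This gives (2.2) with $T_k=\|d_k\|^2/D_k^2$ and $M=(1-\sigma)^{-2}$.

(b) At $k=1$ and at every restart, $r_k=1$. Otherwise

$$r_k=1-\frac{s}{(1-\mu)/r_{k-1}+\mu(1+s)}.$$

If $0<r_{k-1}\le1/(1-\sigma)$, the denominator is at least $1-\sigma$. By induction,

$$\underline r:=\frac{1-2\sigma}{1-\sigma}\le r_k\le\frac1{1-\sigma}<2.$$

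So $\phi_k=(1-\mu)\|g_k\|^2+\mu D_k$ lies between $\underline r\|g_k\|^2$ and $2\|g_k\|^2$, and $T_k=4\|d_k\|^2/(\underline r\phi_k)^2$ is at least $\|d_k\|^2/D_k^2$.

At a restart, $T_k=4/(\underline r^2\|g_k\|^2)$. At any other iteration,

$$\beta_k\phi_{k-1}=\|g_k\|^2-\mu\beta_kg_k^Td_{k-1}=\phi_k,$$

and (2.3) yields $T_k\le T_{k-1}+16/(\underline r^4\|g_k\|^2)$. In that case (1.7) fails, so $\|y_{k-1}\|\ge(1-\xi)\|g_k\|$. Thus (2.2) holds with $M=\max\{(1-\xi)^{-2},16/\underline r^4\}$. □

### 3. CONVERGENCE PROPERTIES

Parts (i) and (ii) below are the assumptions of [5].

**Assumption 3.1.** (i) The set $\mathcal L=\{x:f(x)\le f(x_1)\}$ is bounded.

(ii) The gradient has a Lipschitz constant $L$ on a neighborhood of $\mathcal L$.

(iii) For a given $\theta\in[1/2,1)$, every stationary point $\bar x\in\mathcal L$ satisfies (1.10) with some $c>0$.

**Theorem 3.2.** *Let Assumption 3.1 hold, and let the method (1.2) satisfy the Wolfe conditions and have Property (G). Put $f_\infty=\lim f_k$.*

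*If $\theta<2/3$, then $\sum\|x_{k+1}-x_k\|<\infty$ and $x_k$ tends to a stationary point $x^*$, so (1.9) holds. If $\theta=1/2$, the convergence is R-linear. If $1/2<\theta<2/3$, then*

$$(3.1)\quad f_k-f_\infty=O\big(k^{-\frac1{4\theta-2}}\big),\qquad \|x_k-x^*\|+\|g_k\|=O\big(k^{-\frac{2-3\theta}{4\theta-2}}\big).$$

*The first estimate remains true for $2/3\le\theta<1$.*

*Proof.* The numbers $\Delta_k=(f_k-f_\infty)/(f_1-f_\infty)$ decrease strictly from $1$ to $0$. There is $c>0$ such that, for all $k$,

$$(3.2)\quad \|g_k\|\ge c\Delta_k^\theta,$$

$$(3.3)\quad \Delta_k-\Delta_{k+1}\ge c\,\|x_{k+1}-x_k\|/\sqrt{T_k},$$

$$(3.4)\quad \Delta_k-\Delta_{k+1}\ge c/T_k.$$

Indeed, if (3.2) failed for every $c$, a subsequence with $\|g_k\|/\Delta_k^\theta\to0$ would converge to a stationary point with value $f_\infty$, contrary to (1.10). Inequality (3.3) follows from (1.3). Condition (1.4) gives $L\|x_{k+1}-x_k\|\ge(1-\sigma)/\sqrt{T_k}$, and hence (3.4).

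Call an index $k\ge2$ *long* if $M\|y_{k-1}\|^2\ge\|g_k\|^2/2$, and *short* otherwise. For a long index, $L\|x_k-x_{k-1}\|\ge\|g_k\|/\sqrt{2M}$. By (2.2), (3.2) and (3.3), there are $A,a>0$ with

$$(3.5)\quad T_k\le\tfrac12T_{k-1}+A\Delta_k^{-2\theta}\qquad(k\text{ short}),$$

$$(3.6)\quad T_k\le T_{k-1}+A\Delta_k^{-2\theta},\qquad \Delta_{k-1}-\Delta_k\ge\frac{a\Delta_k^\theta}{\sqrt{T_{k-1}}}\qquad(k\text{ long}).$$

Let $b=6\theta-2$, so that $b\ge2\theta\ge1$, and let $K=\max\{T_1,2A,a^2,(2A/a)^2\}$. We claim that

$$(3.7)\quad T_k\le K\Delta_k^{-b}\quad\text{for all }k.$$

This is true for $k=1$. Suppose it is true for $k-1$. If $k$ is short, (3.5) gives $T_k\le(K/2+A)\Delta_k^{-b}\le K\Delta_k^{-b}$. If $k$ is long, the second part of (3.6) gives

$$(3.8)\quad \Delta_{k-1}\ge(1+\varepsilon)\Delta_k,\qquad \varepsilon=aK^{-1/2}\Delta_k^{4\theta-2}\le1.$$

Since $(1+\varepsilon)^{-b}\le1-\varepsilon/2$, we get

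$$T_{k-1}\le K\Delta_k^{-b}-\tfrac12a\sqrt K\,\Delta_k^{-2\theta}\le K\Delta_k^{-b}-A\Delta_k^{-2\theta}.$$

The first part of (3.6) now proves (3.7).

Let $\theta<2/3$. By (3.3) and (3.7),

$$(3.9)\quad \sum_{j\ge k}\|x_{j+1}-x_j\|\le\frac{\sqrt K}{c}\sum_{j\ge k}(\Delta_j-\Delta_{j+1})\Delta_j^{1-3\theta}\le\frac{\sqrt K}{c}\int_0^{\Delta_k}u^{1-3\theta}du=O(\Delta_k^{2-3\theta}).$$

Thus $x_k$ has a limit $x^*$. If $g(x^*)\ne0$, then (2.2) gives $T_k=O(k)$, which is incompatible with (3.4). So $g(x^*)=0$ and $\|g_k\|\le L\|x_k-x^*\|$.

It remains to estimate $\Delta_k$, now for any $\theta\in[1/2,1)$. Put $W_k=T_k\Delta_k^{2\theta}$. Then $W_k\le W_{k-1}+A$ for long $k$, and $W_k\le W_{k-1}/2+A$ for short $k$. Summing over $2\le k\le m+1$ gives

$$\sum_{k\text{ short}}W_{k-1}\le2(W_1+A)m.$$

Hence at least $m/2$ of these indices are either long, or short with $W_{k-1}\le4(W_1+A)$. By (3.8) in the first case and (3.4) in the second, each of them satisfies

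$$\Delta_{k-1}\ge\Delta_k(1+a'\Delta_k^q),\qquad q=4\theta-2,$$

with a fixed $a'>0$. If $q=0$, it follows that $\Delta_k$ decays geometrically. If $q>0$, each such index increases $\Delta_k^{-q}$ by at least

$$\inf_{0<u\le1}\frac{1-(1+a'u)^{-q}}{u}>0,$$

so $\Delta_k=O(k^{-1/q})$. The remaining statements follow from (3.9). □

The summation in (3.9) is the standard Łojasiewicz argument [1, 3]. The new ingredient is (3.7), which takes the place of an angle condition.

### 4. OBJECTIVE FUNCTIONS WITH PRESCRIBED ITERATES

Like Powell [15], we choose the iterates and gradients first and the function afterwards. From now on $c$ and $C$ denote positive constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

Take nonzero vectors $v_k\in R^n$ and positive numbers $l_k$, and define

$$(4.1)\quad S_1=v_1,\qquad S_k=v_k+l_kS_{k-1},\qquad g_k=-\frac{v_k}{\|v_k\|^2},\qquad d_k=\|g_k\|^2S_k.$$

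These directions satisfy (1.2) with $\beta_k=l_k\|g_k\|^2/\|g_{k-1}\|^2$. For $k\ge2$, put

$$(4.2)\quad \pi_k=\frac{g_k^Tg_{k-1}}{\|g_k\|^2}=\frac{v_k^Tv_{k-1}}{\|v_{k-1}\|^2},\qquad \epsilon_k=\frac{g_k^Td_{k-1}}{\|g_{k-1}\|^2}=-\frac{v_k^TS_{k-1}}{\|v_k\|^2}.$$

Then $r_1=1$ and $r_k=1-l_k\epsilon_k$. No restart occurs if $|\pi_k|\le\xi$, and formula (1.6) is equivalent to

$$(4.3)\quad l_k=\frac{1-\lambda_k\pi_k}{1+\mu_k\epsilon_k+(\mu_k+\omega_k)(r_{k-1}-1)}.$$

We require

$$(4.4)\quad r_k>0,\qquad 0\le\epsilon_{k+1}\le\sigma r_k,$$

which gives descent, (1.5) and $r_k\le1$.

Next take times $0=t_1<t_2<\cdots$ with limit $t_\infty\le\infty$. Let $X:[0,t_\infty)\to R^n$ be a polygonal path whose velocity on $[t_k,t_{k+1}]$ is a constant positive multiple of $S_k$, of norm at most $2$. Its vertices are $x_k=X(t_k)$, and we call $t_{k+1}-t_k$ the *duration* of step $k$. We require $\sum(t_{k+1}-t_k)/\|S_k\|<\infty$.

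Fix a positive integer $N$ with $(N-1)/(N+1)\ge\delta$. For $t=t_k+u(t_{k+1}-t_k)$ with $0\le u\le1$, set

$$(4.5)\quad G(t)=(1-u^N)g_k+u^Ng_{k+1},\qquad F(t)=-\int_t^{t_\infty}G(s)^TX'(s)\,ds.$$

The integral converges, because $|G^TX'|\le2/\|S_k\|$ during step $k$. By (4.4),

$$(4.6)\quad \delta\alpha_kD_k\le F(t_k)-F(t_{k+1})\le\alpha_kD_k=\frac{r_k\|x_{k+1}-x_k\|}{\|S_k\|}.$$

To extend these data we need Whitney's conditions: for all $t$ and $t'$,

$$(4.7)\quad \begin{aligned}&\|G(t')-G(t)\|\le C\|X(t')-X(t)\|,\\ &|F(t')-F(t)-G(t)^T(X(t')-X(t))|\le C\|X(t')-X(t)\|^2.\end{aligned}$$

The second left-hand side is the absolute value of $\int_t^{t'}(G(s)-G(t))^TX'(s)\,ds$. So if $G$ is Lipschitz in $t$, then (4.7) holds for all pairs that satisfy

$$(4.8)\quad \|X(t')-X(t)\|\ge\tfrac12|t'-t|.$$

We use two classical facts about a compact set $E\subset R^n$.

* Values and gradients prescribed on $E$ that satisfy the inequalities (4.7) belong to a function on $R^n$ with Lipschitz gradient ([18]; [16, Ch. VI, Theorem 4]).
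* There is a smooth function $\varrho$ on $R^n\setminus E$ with $\varrho\asymp\operatorname{dist}(\cdot,E)$, $\|\nabla\varrho\|\le C$ and $\|\nabla^2\varrho\|\le C/\varrho$ ([16, Ch. VI, Theorem 2]).

An arbitrary extension need not satisfy (1.10). The next lemma shows that, at the cost of one more variable, it is enough to check this inequality at the iterates.

**Lemma 4.1.** *In the above setting, suppose that $X$ is bounded, that (4.7) holds, and that each vertex has positive distance from the union of the edges not incident with it. Suppose also that, for some $\theta\in[1/2,1)$,*

$$(4.9)\quad \|g_k\|\ge cF(t_k)^\theta\quad\text{for all }k.$$

*Then there is a function $f$ on $R^{n+1}$ that satisfies Assumption 3.1 with this $\theta$ and has*

$$f(x_k,0)=F(t_k),\qquad \nabla f(x_k,0)=(g_k,0).$$

*Every step satisfies the strong Wolfe conditions. If $\epsilon_{k+1}=0$, then step $k$ ends at the first local minimizer of $f$ along its ray.*

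*Proof.* By (4.7), the data extend by continuity to the closure of the path. They then extend to a function $f_0$ on $R^n$ whose gradient has a Lipschitz constant $\Lambda>0$. The strong Wolfe conditions follow from (4.4) and (4.6). We modify $f_0$ three times, without changing the data at the vertices.

*Local minimizers.* If $\epsilon_{k+1}=0$, the slope of $f_0$ along edge $k$ is negative except at $x_{k+1}$, where it vanishes. For each such $k$, add to $f_0$ the term

$$\Lambda\,\big(\max\{0,\ d_k^T(x-x_{k+1})/\|d_k\|\}\big)^2\,\chi(\|x-x_{k+1}\|/\rho_k).$$

Here $\chi$ is a fixed smooth cutoff, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. This term and its gradient vanish on edge $k$. It makes the function exceed $F(t_{k+1})$ just beyond $x_{k+1}$ on the same ray. Its gradient is $O(\rho_k)$ and has a Lipschitz constant independent of $k$ and $\rho_k$.

Choose the radii $\rho_k\to0$ so small that the balls are disjoint, contain no other vertex, meet only the two incident edges, and leave the slope on edge $k+1$ negative inside the ball. The resulting function, still called $f_0$, has a Lipschitz gradient and the required first local minimizers.

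*The Łojasiewicz inequality.* Let $E$ be the closure of $\{x_k\}$, and take $\varrho$ as above, with $\varrho=0$ on $E$. For $Z=(x,w)\in R^{n+1}$, let $R(Z)$ be the distance from $Z$ to $E\times\{0\}$, and define

$$P(Z)=w^2+\varrho(x)^2,\qquad H(Z)=w\sqrt{P(Z)},\qquad \tilde f(Z)=f_0(x)+H(Z).$$

Then $P\asymp R^2$, $\|\nabla P\|\le CR$, and $\nabla P$ is Lipschitz. Off $E\times\{0\}$ we have

$$\nabla H=\sqrt P\,(0,1)+\frac{w\nabla P}{2\sqrt P}.$$

Since $|w|\le R$, this vector is $O(R)$ and its local Lipschitz constants are uniformly bounded. Also $H=O(R^2)$. Hence $\nabla H$ vanishes on $E\times\{0\}$ and is Lipschitz everywhere. Moreover $H(x,0)=0$, and

$$(4.10)\quad \|\nabla\tilde f\|\ge\partial H/\partial w\ge\sqrt P\ge cR.$$

Let $B$ be a closed ball that contains the closure of the path in its interior. For $Z\in B$, let $Z'$ be a nearest point of $E\times\{0\}$. By (4.10),

$$\|\nabla\tilde f(Z')\|\le\|\nabla\tilde f(Z)\|+CR\le C\|\nabla\tilde f(Z)\|.$$

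By (4.9) and continuity, $|\tilde f(Z')|\le C\|\nabla\tilde f(Z')\|^{1/\theta}$. Since $1/\theta\le2$ and the gradient is bounded on $B$,

$$|\tilde f(Z)|\le|\tilde f(Z')|+R\|\nabla\tilde f(Z')\|+CR^2\le C\|\nabla\tilde f(Z)\|^{1/\theta}.$$

So $\tilde f$ vanishes at each of its stationary points and satisfies (1.10) there.

*Bounded level sets.* Let $B'$ be a larger concentric ball. Approximate $\tilde f$ in $C^1(B')$ by a polynomial $Q$. By adding a small multiple of a high even power of $\|Z\|$, we may assume that $Q\to\infty$ at infinity. By Sard's theorem, a further small linear term makes all stationary points of $Q$ nondegenerate.

Using a fixed smooth cutoff, join $\tilde f$ on $B$ to $Q$ outside $B'$, and call the result $f$. By (4.10), $f$ has no stationary point in the closed shell between the two spheres if the approximation is close enough. Outside $B'$, inequality (1.10) holds at the stationary points with exponent $1/2$, and hence with exponent $\theta$. The level sets of $f$ are bounded, and its gradient is Lipschitz on bounded sets. □

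### 5. COUNTEREXAMPLES AND LOWER BOUNDS

Our iterates will follow a plane spiral $\gamma:[0,\infty)\to\mathbb C$ of unit speed. It starts with the segment from $0$ to $4$. It then consists alternately of a semicircle turning left and a horizontal segment of length $4$, the $j$-th semicircle having radius $12+1/j$. Write $\gamma'(t)=\exp(i\Theta(t))$ with $\Theta$ continuous and $\Theta(0)=0$. Then $|\Theta'|\le1/12$.

**Lemma 5.1.** *The spiral is bounded. Every segment traversed to the left lies at least $24$ above every segment traversed to the right. Moreover,*

$$(5.1)\quad |\gamma(t')-\gamma(t)|\ge c(1+t)^{-2}\quad\text{whenever }t'\ge t+1.$$

*Proof.* The segments join the lines $\operatorname{Re}=0$ and $\operatorname{Re}=4$ at the heights $Y_0=0$ and $Y_j=Y_{j-1}+(-1)^{j-1}(24+2/j)$. The even heights increase, the odd heights decrease, and

$$|Y_{j+2}-Y_j|=\frac{2}{(j+1)(j+2)}.$$

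This proves the first two statements, and shows that $Y_j$ differs from every later height by at least this amount.

Semicircles on opposite sides are at least $4$ apart. Those on the same side are nested, with centers on one vertical line. Hence the distance between two of them, or between a segment and any nonadjacent piece, is at least the smallest difference between an endpoint height of one and an endpoint height of the other. This gives (5.1) for nonadjacent pieces. On one piece, or on two adjacent pieces, $|\gamma(t')-\gamma(t)|\ge c|t'-t|$. □

We generate the vectors (4.1) in blocks, in the real space $R^5=\mathbb C\times\mathbb C\times R$. Let $\theta\in\{1/2,2/3\}$ and $e=(0,0,1)$. A block starts after an index $k$ with

$$(5.2)\quad S_k=S=(z,z,0),\qquad r_k=1,$$

where $|z|$ is large. After choosing a sign, put

$$(5.3)\quad h=|z|^{-\theta},\qquad \tau=\frac1{h|z|},\qquad p=(\pm i\tau z,0,0),\qquad q=(0,\pm i\tau z,0),\qquad z^+=(1\pm i\tau)z.$$

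Then $h\le\tau$ and $\|p\|=\|q\|=1/h$. The vectors $S,p,q,e$ are mutually orthogonal, and $S+p+q=(z^+,z^+,0)$. We shall also use the condition

$$(5.4)\quad\text{the first component of }v_k\text{ is a real multiple of }z,$$

which implies $p^Tv_k=0$. The values of $\pi$ stated below presuppose (5.4). The path has unit speed unless we say otherwise.

**Plain block.** The two new vectors $v$ are $p,q$, with multipliers $l$ equal to $1,1$ and durations $h,h$. Both steps have $\pi=\epsilon=0$. The new value of $z$ is $z^+$.

**Peak block.** Given $\eta\in[0,1/20]$ and $\lambda\in[0,1]$, let

$$\bar l=1+\lambda\eta,\qquad \kappa=\bar l+\eta/\|S+p\|^2.$$

Let $a$ be the unit vector in the span of $e$ and $q$ with $a^Te>0$ and $a^Tq=(\bar l-\eta)/\kappa$. Thus $a=e+O(h)$. Put

$$b=\kappa(S+p+q)-\bar l(S+p+a).$$

The three new vectors are $p,a,b$, with multipliers $1,1,\bar l$ and durations $1,1,h$. The sums in (4.1) are $S+p$, $S+p+a$ and $\kappa(S+p+q)$. We have $b^Ta=-\eta$ and $b^T(S+p)=\eta$. So all three steps have $\epsilon=0$, and their values of $\pi$ are $0,0,-\eta$. The new value of $z$ is $\kappa z^+$. The middle gradient is $-a$, which has norm $1$.

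**Overshooting block.** Given $\varepsilon\in(0,1/20]$, $\mu$ and $\omega>0$, let

$$l'=\frac1{1+\mu\varepsilon},\qquad l''=\frac{1+\mu\varepsilon}{1-\omega\varepsilon}.$$

The first new vector is $l'[(1-\nu)p-\nu S]$, with multiplier $l'$. Its value of $\epsilon$ is

$$\frac{2\nu}{l'[(1-\nu)^2\tau^2+2\nu^2]}.$$

This is $0$ at $\nu=0$ and at least $1$ at $\nu=\tau^2$, so we can choose $\nu\in(0,\tau^2)$ to make it equal to $\varepsilon$. The step then has $r=1-l'\varepsilon$ and sum $l'(1-\nu)(S+p)$. It has $\pi=-l'\nu$, because $r_k=1$ means $S^Tv_k=\|v_k\|^2$.

The second new vector is $\kappa'q$, where $\kappa'=(1-\nu)/(1-\omega\varepsilon)$, with multiplier $l''$. It has $\pi=\epsilon=0$. Both durations are $h$, and the new value of $z$ is $\kappa'z^+$. Both multipliers satisfy (4.3) with the parameters $(0,\mu,\omega)$.

**Swinging block.** This is used only for $\theta=1/2$, where $h=\tau$. It is a plain block followed by $4m$ further steps, where $m=\lfloor1/(16\tau)\rfloor$. Let $z_0=z^+$ and $z_j=(1+i\varsigma_j\tau)z_{j-1}$ for $1\le j\le4m$, where $\varsigma_j=-1$ for $m<j\le3m$ and $\varsigma_j=1$ otherwise. The $j$-th further vector is $(z_j-z_{j-1},z_j-z_{j-1},0)$, with multiplier $1$. It has $\epsilon=0$.

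The duration of this step is $h$ for $j=m,3m,4m$, and $h^2$ otherwise. In the latter case $\varsigma_{j+1}=\varsigma_j$, so the next vector is $1+i\varsigma_j\tau$ times the present one, and the gradient changes by $O(h^2)$ over the step.

With $\varphi_j=\arg(z_j/z_0)$, we take the velocity

$$(1+i\tan\varphi_j)\,\frac{(z_0,z_0,0)}{\sqrt2\,|z_0|}.$$

Here $|\varphi_j|\le1/16$, $\varphi_{j+2m}=-\varphi_j$ and $\varphi_{2m}=\varphi_{4m}=0$. Hence the terms containing $\tan\varphi_j$ cancel in the total displacement. The whole block lasts at most $6h$, and the new value of $z$ is $(1+\tau^2)^{2m}z^+$.

Every block restores (5.2), and all but the swinging block restore (5.4). For large $|z|$, all four blocks have the following properties.

* The argument of $z$ changes by $\pm\arctan\tau$, and $|z|$ is multiplied by a factor in $[1,1.1]$.
* Throughout the block, $\|S_k\|\asymp|z|$. Apart from the middle gradient of a peak block, $\|g_k\|\asymp h$.
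* Over each step the gradient changes by at most $C$ times the duration. So $G$ is Lipschitz in $t$.

**Theorem 5.2.** *Let $0<\delta<\sigma<1$ and $\xi>0$. In each case below there are a function on $R^6$ and a starting point satisfying Assumption 3.1 with the stated $\theta$, and stepsizes satisfying the strong Wolfe conditions, for which the method (1.2), (1.6) gives*

$$(5.5)\quad \limsup_{k\to\infty}\|g_k\|=1.$$

(I) *$\theta=2/3$ and the parameters are arbitrary, with or without (1.7). The function and the iterates are the same for all choices of the parameters, and $g_k^Tg_{k-1}=g_k^Td_{k-1}=0$ for all $k\ge2$.*

(II) *$\theta=1/2$ and $\lambda_k\equiv\lambda>0$, with or without (1.7).*

(III) *$\theta=1/2$ and $\lambda_k\equiv0$, without restarts.*

(IV) *$\theta=1/2$, $\lambda_k\equiv0$, $\mu_k\equiv\mu$ and $\omega_k\equiv\omega>0$, with or without (1.7).*

*In all cases $\beta_k>0$. In cases (I)–(III), every step ends at the first local minimizer along its ray.*

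*Proof.* Start with $v_1=(z,z,0)$, where $z>0$ is large, and give the first step the duration $h$. Then (5.2) and (5.4) hold. Let $\tau_0$ be the initial value of $\tau$. Until $\tau_0$ is fixed, all constants are independent of it.

*Choice of the blocks.* In a block that starts at time $t$, choose the sign in (5.3) so that $\arg z$, followed continuously, turns towards $\Theta(t)$. For each straight segment of $\gamma$, let the first block that starts during that segment be a peak block. Take $\eta=\min\{\xi,1/20\}$ in case (II) and $\eta=0$ otherwise. In case (IV), follow each peak block by one overshooting block with $\varepsilon=\min\{\sigma,1/20\}$. All remaining blocks are swinging in case (III) and plain in the other cases.

The values of $l$, $\pi$ and $\epsilon$ listed above satisfy (4.3) and (4.4). In case (III), where (5.4) may fail, $\pi_k$ does not enter (4.3). In the other cases $|\pi_k|\le\xi$ for small $\tau_0$, so no restart occurs. In case (I), $\pi_k=\epsilon_k=0$ and $l_k=1$ for all $k$, so (4.3) holds whatever the parameters are.

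*Growth of $|z|$.* Let $z(t)$, $h(t)$ and $\tau(t)$ be the values at the start of the block that contains $t$, or the initial values during the first step. A plain or swinging block increases $\log|z|$ by at most $C$ times its duration. Only finitely many other blocks occur in a bounded time. So $h$ stays away from zero on bounded time intervals, and $t_\infty=\infty$. In particular there are infinitely many peak blocks, which gives (5.5).

During one segment and the following semicircle, $\log|z|$ increases by at least a positive constant, for these reasons.

* In case (I), $\tau^2=h$, so each plain block adds at least $h/4$ in time $2h$.
* In case (II), the peak block adds at least $\log(1+\lambda\eta)$.
* In case (III), each swinging block adds at least $h/10$ in time at most $6h$.
* In case (IV), the overshooting block adds at least $\log(1+\omega\varepsilon/2)$.

Therefore $|z(t')|\ge c\exp(c(t'-t))|z(t)|$ for $t'\ge t$. It follows that, for some $c_0>0$,

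$$(5.6)\quad h(t)\le\tau(t)\le C\tau_0\exp(-c_0t),\qquad |F(t)|\le C\int_t^\infty\frac{ds}{|z(s)|}\le\frac C{|z(t)|}\le C\exp(-c_0t).$$

*The path follows the spiral.* We claim that $|\arg z-\Theta(t)|\le2\tau$ at the start of every block. This holds for the first block. A turn by $\arctan\tau\in[0.9\tau,\tau]$ towards $\Theta(t)$ leaves a discrepancy of at most $1.1\tau$. A peak block lies within a straight segment, where $\Theta$ is constant. During any other block, $\Theta$ changes by at most $6h/12\le\tau/2$. The new discrepancy is thus at most $1.6\tau$, while the new value of $\tau$ is at least $0.9\tau$. This proves the claim.

Put $\Gamma=(\gamma,\gamma,0)/\sqrt2$. By the claim, $X'=\Gamma'+O(\tau)$, apart from the terms with $\tan\varphi_j$ in swinging blocks. Those terms have norm below $1/8$ and integrate to zero over a block of duration $O(h)$. By (5.6), $X-\Gamma$ has a limit, and we choose $x_1$ to make this limit zero. For small $\tau_0$,

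$$(5.7)\quad \|X'-\Gamma'\|\le\tfrac14,\qquad \|X(t)-\Gamma(t)\|\le C\tau_0\exp(-c_0t).$$

The first bound and $|\Theta'|\le1/12$ give (4.8) for $|t'-t|\le1$. By the second bound and (5.1), we can fix $\tau_0$ so small that

$$(5.8)\quad \|X(t')-X(t)\|\ge\tfrac12|\gamma(t')-\gamma(t)|\ge c(1+t)^{-2}\quad\text{for }t'\ge t+1.$$

*The hypotheses of Lemma 4.1.* The path is bounded by (5.7). By (4.8) and (5.8), each vertex is separated from the nonincident edges. For $k\ge2$ we have $\|g_k\|\ge c|z(t_k)|^{-\theta}$, so (5.6) gives (4.9); the index $k=1$ only affects the constant. Condition (4.7) holds for $|t'-t|\le1$ by (4.8).

To treat the other pairs, let $\psi_0(u)$ equal $u^N$ on $[0,1]$, $1-(u-1)^N$ on $[1,2]$, and $0$ elsewhere. Put $\psi(t)=\psi_0(t-\bar t)$ on a segment of $\gamma$ that begins at time $\bar t$, and $\psi=0$ on the semicircles. The peak block of that segment starts at time $\bar t+O(h)$. Hence

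$$(5.9)\quad G(t)=-\psi(t)e+O(h(t)).$$

On the semicircles and lower segments, $\psi=\psi_0(\operatorname{Re}\gamma)$. On the semicircles and upper segments, $\psi=\psi_0(4-\operatorname{Re}\gamma)$. Upper and lower segments are at least $24$ apart, so

$$|\psi(t')-\psi(t)|\le C|\gamma(t')-\gamma(t)|\quad\text{for all }t,t'.$$

Now let $t'\ge t+1$ and $d=\|X(t')-X(t)\|$. By (5.8), $\exp(-c_0t)\le C\min\{d,d^2\}$. So (5.6), (5.8) and (5.9) give $\|G(t')-G(t)\|\le Cd$.

Since $e^T\Gamma=0$, (5.7) gives $|e^T(X(t')-X(t))|\le C\exp(-c_0t)$. By (5.9) and the boundedness of $X$, the same bound holds with $G(t)$ or $G(t')$ in place of $e$. By (5.6) it also holds for $|F(t)|$ and $|F(t')|$. All these quantities are therefore at most $Cd^2$, which proves (4.7) for both orders of the pair. Lemma 4.1 now supplies the function. □

Lemma 2.1 and Theorems 3.2 and 5.2 establish the table in Section 1, because (1.10) for one exponent implies it for all larger ones.

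In case (I), the additional conditions (4.6), (4.11), (4.12) and (4.17) of [5] hold trivially, and $\lambda_k$ is free. So (1.8) cannot be replaced by (1.9) in any of Theorems 4.3, 4.4, 4.6 and 4.7 of that paper. The same example applies to every formula that returns the FR value when the line searches are exact and successive gradients are orthogonal, such as that of Hager and Zhang [12]. Since $\beta_k>0$, case (II) also covers the nonnegative PRP method of [10].

Finally, we show that no member of the family improves on the rates (3.1).

**Theorem 5.3.** *Let $1/2<\theta<2/3$ and $0<\delta<\sigma<1$. There are a function on $R^6$ and a starting point satisfying Assumption 3.1 with the following property. If each step goes to the first local minimizer along its ray, then the strong Wolfe conditions hold, and all members of (1.6), with or without (1.7), generate the same iterates. These converge to a point $x^*$, and*

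$$f_k-f_\infty\asymp k^{-\frac1{4\theta-2}},\qquad \|x_k-x^*\|\asymp k^{-\frac{2-3\theta}{4\theta-2}},\qquad \limsup_{k\to\infty}k^{\frac{2-3\theta}{4\theta-2}}\|g_k\|>0.$$

*Proof.* Let $\rho=\theta/(3\theta-1)\in(2/3,1)$. In (5.3), take $h=|z|^{-\rho}$ instead, so that $\tau=|z|^{\rho-1}$. Put $\ell=h/\tau^2=|z|^{2-3\rho}$. Start as before, and always turn $z$ towards the positive real axis.

Use plain blocks, except for one modified peak block each time $|z|$ has passed a power of $2$. For that block, choose $a$ in the span of $e$ and $q$ with

$$\|a\|=1/\ell,\qquad a^Tq=\|a\|^2.$$

This is possible because $1/\ell=\tau^2\|q\|$. The new vectors are $p,a,q-a$, with multipliers $1,1,1$ and durations $\ell,\ell,h$. They are orthogonal to each other and to $S$, and the block restores (5.2) and (5.4). Thus $\pi_k=\epsilon_k=0$ and $l_k=1$ for all $k$. The middle gradient of this block has norm $\ell$, and all other gradients have norm $\asymp h$. So $G$ is Lipschitz in $t$.

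We have $|\arg z|\le\tau_0$. For small $\tau_0$, the velocity therefore stays within $1/2$ of a fixed unit vector, and (4.8) holds for all pairs.

Each block multiplies $|z|$ by $(1+\tau^2)^{1/2}$, and so increases $\tau^{-2}$ by an amount between two positive constants. Hence

$$k\asymp|z|^{2-2\rho}=|z|^{\frac{4\theta-2}{3\theta-1}}.$$

It takes $\asymp\tau^{-2}$ blocks, of total duration $\asymp\ell$, to double $|z|$. Summing over successive doublings shows that the path has finite length. With (4.8) and (4.6), it also gives

$$\|x_k-x^*\|\asymp\ell=|z|^{-\frac{2-3\theta}{3\theta-1}},\qquad F(t_k)\asymp\frac{\ell}{|z|}=|z|^{-\frac1{3\theta-1}}.$$

In particular $F(t_k)^\theta\asymp h$, so (4.9) holds. The other hypotheses of Lemma 4.1 follow from (4.8). Eliminating $|z|$ gives the three estimates, the last one along the peaks. □

### 6. CONCLUSIONS AND DISCUSSIONS

We have determined the Łojasiewicz exponents for which the conclusion (1.8) of the Dai–Yuan theorems can be improved to (1.9). The smallest parameter method attains the largest range possible in the family, namely $\theta<2/3$, and the best worst-case rates for $1/2<\theta<2/3$. Without restarts, none of the six classical methods guarantees (1.9) for any $\theta\in[1/2,1)$. This gives a worst-case counterpart to the closing question of [5], although it says nothing about typical numerical performance.

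For directions that satisfy an angle condition, the standard argument (compare [3]) gives $f_k-f_\infty=O(k^{-1/(2\theta-1)})$. For $1/2<\theta<2/3$, Theorems 3.2 and 5.3 show that the best exponent available in the family is exactly half of this.

Our examples have the smoothness assumed in [5], a Lipschitz gradient, and we claim no more for them. The threshold may be higher for smoother functions, and we do not know whether the smallest parameter method satisfies (1.9) for every real analytic function with a bounded level set. The examples also leave open what happens in fewer than six variables, with periodic restarts, or when each line search finds a global minimizer.
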